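# Fourier Sampling without Incoherence for Prior Image-Constrained Reconstruction with Local Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for generative priors are nearly optimal for Gaussian matrices, but an MRI scanner records Fourier coefficients. Known Fourier guarantees multiply the latent dimension by a worst-case coherence, which can be comparable to the number of pixels. This study removes that factor when the variables left free by a prior image act locally. Divide the image into $r\times r$ cells, and suppose that $K$ independent Gaussian latent variables remain free, each affecting only its own and the adjacent cells. For every locally Lipschitz generator of this kind with a square-integrable Jacobian, $K+r^2$ Fourier samples, up to logarithmic factors, stably recover a typical object. The estimate is computed by a logarithmic number of linear programs, whose size is exponential only in the number of variables reaching one cell. If instead $P$ global styles are free in a local, Lipschitz, translation-equivariant generator with known iid noise inputs, then $Pr^2$ samples suffice up to logarithmic factors. For nonadaptive masks, both counts are optimal in the worst case up to such factors. The upper bounds follow from a criterion valid for any set of images: a bound on the error spectrum of a denoiser is a valid Fourier sampling density.

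## 1. Introduction

A generator with $K$ latent variables allows the images in its range to be recovered from roughly $K$ Gaussian measurements (Bora et al., 2017). The trained weights enter this bound only through the logarithm of a Lipschitz constant.

An earlier image of the same object can reduce the number of unknowns further. Kelkar and Anastasio (2021) fixed some styles of a StyleGAN2 (Karras et al., 2020) to those of a prior image, and proved a guarantee for in-distribution objects in terms of the average Jacobian norm. Their MRI experiments used Fourier samples and a gradient method. Their theory required a Gaussian matrix and a global minimizer, and they identified both requirements as unrealistic. Structured measurements are also a recognized open problem for generative priors in general (Scarlett et al., 2022).

Some assumption is unavoidable. A generator can output a wave whose frequency is selected by a latent variable, and a small mask will usually miss it. Earlier work excludes such behavior by a coherence condition on all differences of generated images. The present study uses locality instead. Once the prior image has fixed the global variables, the remaining ones, such as noise inputs or spatial style maps (Kim et al., 2021), may each reach only a small part of the image. Each may still produce waves. If the variables are independent, however, the waves rarely align.

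Writing $\tilde O$ for bounds up to logarithmic factors, the results are as follows.

1. **Denoising gives a sampling density** (Theorem 4.1). Suppose that a set of images can be denoised, over a range of noise levels $\sigma$, with error at most $\sigma\sqrt{\mu(\omega)}$ at each frequency $\omega$. Then $\tilde O(\sum_\omega\mu(\omega))$ Fourier samples give a restricted isometry around any fixed member of the set.
2. **Local variables cost $\tilde O(K+r^2)$ samples** (Theorems 4.2 and 4.3). This holds for arbitrary weights, with high probability over independent Gaussian latent variables. The estimate is computed by linear programs over single-cell codebooks. Approximate locality adds an error proportional to the root-mean-square norm of the nonlocal part of the Jacobian.
3. **Global styles cost $\tilde O(Pr^2)$ samples** (Theorem 4.4). This holds for local, Lipschitz, translation-equivariant generators whose iid noise inputs are known from the prior image.
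4. **Both counts are tight for nonadaptive masks** (Theorem 4.5), up to logarithmic factors and in the worst case. Freeing one global style can raise the cost from $\tilde O(K+r^2)$ to $\Omega(Kr^2)$. A prior image can therefore be worth far more for Fourier samples than for Gaussian measurements.

**Related work.** Berk et al. (2022, 2023) and Adcock et al. (2024) analyzed generative priors under subsampled unitary transforms. For general generators, their bounds are products of the latent dimension and a coherence. Coherence also governs the extensions by Angella et al. (2026), DeLise and Dexter (2026) and Plan et al. (2026). Jalal et al. (2021) characterized Bayesian recovery from Gaussian measurements. The Fourier extension by Adcock and Huang (2025) multiplies a log-covering number by the coherence of the support.

Random sign modulation removes coherence (Krahmer and Ward, 2011), but changes the forward model. For sparsity in a fixed basis, the structure of the support is known to reduce its effect (Adcock et al., 2017; Boyer et al., 2019). Denoising and Gaussian compressed sensing are linked through message passing (Donoho et al., 2013; Metzler et al., 2016), and Millard et al. (2020) observed a Fourier analogue empirically.

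The proofs below adapt three known tools: the Gaussian shift argument for the dual Sudakov inequality (see Ledoux and Talagrand, 1991), the chaining argument of Rudelson and Vershynin (2008), and the analysis of projected gradient descent (Blumensath, 2011; Shah and Hegde, 2018).

Section 2 gives the background. Section 3 constructs the mask and the algorithm. Section 4 states the guarantees, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Background

Images are $N\times N$ arrays, viewed as vectors in $\mathbb C^n$ with $n=N^2$. The orthonormal discrete Fourier basis is $(\varphi_\omega)$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants, and $\xi$ is a standard complex Gaussian vector, with density $\pi^{-n}e^{-\|\xi\|^2}$.

### 2.1. Fourier sampling

**Definition 2.1 (Sampling matrix).** Let $\mu(\omega)>0$ and $M=\sum_\omega\mu(\omega)$. Draw $\omega_1,\dots,\omega_m$ independently with probabilities $\mu(\omega)/M$. The *$\mu$-sampling matrix* $H$ is given by
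$$(Hv)_i=\sqrt{\frac{M}{m\,\mu(\omega_i)}}\;\langle v,\varphi_{\omega_i}\rangle .$$

The scanner records ordinary Fourier coefficients, and the weights are applied afterwards. The mask is drawn independently of the object $\tilde f$. The data are $g=H\tilde f+e$, where the error $e$ is arbitrary. With $\|v\|_\mu=\max_\omega|\langle v,\varphi_\omega\rangle|/\sqrt{\mu(\omega)}$,
$$\mathbb E\|Hv\|^2=\|v\|^2,\qquad \max_i|(Hv)_i|\le\sqrt{M/m}\,\|v\|_\mu,\qquad \max(\|v\|,\|Hv\|)\le\sqrt M\,\|v\|_\mu. \tag{1}$$

### 2.2. Generative model-constrained reconstruction

**Definition 2.2 (Anchored restricted isometry).** For $f_0\in\mathcal T\subset\mathbb C^n$, the matrix $H$ satisfies $\mathrm{RIP}(\mathcal T,f_0,\tau,\delta)$ if, for all $f,f'\in\mathcal T$,
$$\Big|\,\|H(f-f')\|^2-\|f-f'\|^2\Big|\le\tau\max\big(\|f-f_0\|,\|f'-f_0\|,\delta\big)^2 .$$

Taking $f'=f_0$ gives the set-restricted eigenvalue condition of Bora et al. for all pairs containing $f_0$. Suppose that $\tau\le1/2$ and that $\hat f$ minimizes $\|g-Hf\|$ over $\mathcal T$. Then $\|H(\hat f-f_0)\|\le2\|g-Hf_0\|$, so
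$$\|\hat f-f_0\|\le\max\big(\delta,\;3\|g-Hf_0\|\big). \tag{2}$$

Even with an optimized density, coherence-based bounds require about $K\Gamma$ samples. Here
$$\Gamma=\sum_\omega\sup_v\frac{|\langle v,\varphi_\omega\rangle|^2}{\|v\|^2},$$
with $v$ ranging over differences of generated images. Since $\Gamma$ is at least half the rank of the Jacobian, these bounds are at best quadratic in $K$ for a generator of full rank.

### 2.3. Prior images and local generators

Fix an orthogonal decomposition $\mathbb C^n=\bigoplus_cV_c$ into nonzero *blocks*, with projections $\Pi_c$. Divide the blocks into $\chi$ nonempty *color classes*, and put
$$\kappa(\omega)=\max_c\|\Pi_c\varphi_\omega\|^2\ge\frac1n,\qquad \kappa=\sum_\omega\kappa(\omega).$$

Let $G:\mathbb R^K\to\mathbb C^n$ be the generator after the variables determined by the prior image have been fixed. The object is $\tilde f=G(z)$ with $z\sim\mathcal N(0,I_K)$. Assign to each block a set $\mathcal N_c$ of latent coordinates, such that blocks of the same color have disjoint sets. Define
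$$a^2=\sum_{i=1}^K\mathbb E\|\partial_iG(z)\|^2,\qquad \beta^2=\sum_c\sum_{i\notin\mathcal N_c}\mathbb E\|\Pi_c\,\partial_iG(z)\|^2 .$$
Thus $a$ is the root-mean-square Frobenius norm of the Jacobian, and $\beta$ is that of its nonlocal part.

In the main example, the blocks are $r\times r$ *cells* of pixels, colored by their position modulo 3. Each latent variable belongs to a cell, and $\mathcal N_c$ contains those of $c$ and its eight neighbors. Then $\chi\le9$ and $\kappa=r^2$. Moreover, $\beta=0$ if no variable acts beyond the adjacent cells.

Multiscale models are also covered. If each block is spanned by at most $d$ Haar wavelets, then $\kappa\le Cd\log n$ (Krahmer and Ward, 2014).

## 3. Approach

### 3.1. Denoisable sets

**Definition 3.1.** A set $\mathcal T\subset\mathbb C^n$ is *$\mu$-denoisable at level $\sigma$* if some measurable map $D_\sigma$ satisfies
$$\mathbb P_\xi\big(\|D_\sigma(f+\sigma\xi)-f\|_\mu\le\sigma\big)\ge\tfrac34\qquad\text{for all }f\in\mathcal T. \tag{3}$$

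Unlike coherence, condition (3) concerns one image at a time. For a given denoiser it can be tested by simulation, and images that fail can be excluded from the search.

### 3.2. Design of the mask

A *block code* is a random image $q=\sum_cq_c$ with two properties:

- **(AS1)** Each $q_c$ has a finite support $\mathcal C_c\subset V_c$ of diameter at most $b$.
- **(AS2)** Blocks $q_c$ of the same color are mutually independent.

Its rate is $R=\sum_c\mathrm{Ent}(q_c)$, where $\mathrm{Ent}$ is Shannon entropy in nats. Theorem 4.3 obtains such a code by quantizing the latent variables.

Fix an accuracy $\delta\in(0,b]$ and a failure probability $\epsilon\in(0,1/2)$. Put
$$L=\log\frac{(n+R)\,b}{\delta\epsilon},\qquad \Lambda=C_0L, \tag{4}$$
where $C_0$ is a sufficiently large absolute constant. Let $\Sigma$ be the set of integer powers of two in $[e^{-\Lambda}\delta,e^\Lambda\delta]$, so that $|\Sigma|\le4\Lambda$.

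Each block is denoised separately by its posterior mean:
$$D_{c,\sigma}(y)=\mathbb E[q_c\mid q_c+\sigma\Pi_c\xi=y],\qquad D_\sigma(y)=\sum_cD_{c,\sigma}(\Pi_cy).$$
For $u\in\mathcal C_c$, the normalized error at frequency $\omega$ is
$$X_{c,\sigma,\omega}(u,\xi)=\sigma^{-1}\big\langle u-D_{c,\sigma}(u+\sigma\Pi_c\xi),\varphi_\omega\big\rangle .$$
The sampling weights are then defined by
$$\nu(\omega)=\sum_{\sigma\in\Sigma}\sum_c\mathbb E|X_{c,\sigma,\omega}(q_c,\xi)|^2,\qquad s(\omega)^2=\frac{\nu(\omega)}\Lambda+8\Lambda\kappa(\omega),\qquad \mu(\omega)=\big(10\chi\Lambda s(\omega)\big)^2. \tag{5}$$
For cells, this is the accumulated error spectrum of the denoisers plus a uniform floor.

Let $\mathcal T_q$ be the set of images $u=\sum_cu_c$, with $u_c\in\mathcal C_c$, that satisfy (3) for these denoisers at every $\sigma\in\Sigma$.

### 3.3. Reconstruction

Membership in $\mathcal T_q$ can be enforced by linear inequalities. Write $[y]$ for $y$ clipped to $[-1,1]$. For $\zeta\in\{\pm1,\pm i\}$ and $u\in\mathcal C_c$, define
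$$\phi_{c,\sigma,\omega,\zeta}(u)=\mathbb E_\xi\exp\Big(\Big[\frac{\mathrm{Re}\,\zeta X_{c,\sigma,\omega}(u,\xi)}{s(\omega)}\Big]\Big)-1,\qquad o_c(u)=\sum_{\sigma,\omega}\mathbb P_\xi\big(|X_{c,\sigma,\omega}(u,\xi)|>s(\omega)\big).$$
Let $\mathcal Q$ be the polytope of families $\pi=(\pi_c)$ of probability distributions on the sets $\mathcal C_c$ such that
$$\sum_c\mathbb E_{\pi_c}\phi_{c,\sigma,\omega,\zeta}\le6\chi\Lambda\quad\text{for all }\sigma,\omega,\zeta, \tag{P1}$$
$$\sum_c\mathbb E_{\pi_c}o_c\le e^{-\Lambda/2}. \tag{P2}$$
There are $\sum_c|\mathcal C_c|$ variables, and (P1)–(P2) comprise $O(nL)$ inequalities. Their coefficients depend only on the prior and are tabulated before the scan. The notation $u\sim\pi$ means $u=\sum_cu_c$ with independent $u_c\sim\pi_c$.

> **Algorithm 1.** Let $\pi^0_c$ be the law of $q_c$, and let $f^0=\mathbb Eq$. For $t=0,\dots,T-1$, with $T=\lceil\log(2nb^2/\delta^2)\rceil$:
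>
> 1. Gradient step: $y=f^t+H^*(g-Hf^t)$.
> 2. Linear program: $\pi^{t+1}\in\arg\min_{\pi\in\mathcal Q}\sum_c\mathbb E_{u_c\sim\pi_c}\|u_c-\Pi_cy\|^2$.
> 3. Averaging: $f^{t+1}=\mathbb E_{u\sim\pi^{t+1}}u$.
>
> Return $\hat f=f^T$.

## 4. Theoretical Analysis

### 4.1. Arbitrary sets

The first result assumes neither locality nor smoothness.

**Theorem 4.1.** Let $\mathcal T$ have diameter at most $\Delta$. Let $0<\delta\le\Delta$, let $\tau,\epsilon\in(0,1)$, and suppose that $M\ge1$. Assume that $\mathcal T$ is $\mu$-denoisable at every power of two in $[\tau\delta/(800\sqrt M),\,20\Delta]$. If
$$m\ge\frac{CM}{\tau^2}\Big(\log^2\frac{2M}\tau+\log\frac{\log_2(4\Delta/\delta)}\epsilon\Big),$$
then, for each fixed $f_0\in\mathcal T$, the $\mu$-sampling matrix satisfies $\mathrm{RIP}(\mathcal T,f_0,\tau,\delta)$ with probability at least $1-\epsilon$.

Up to logarithmic factors, two known sampling rules are special cases. Orthogonal projection onto a subspace gives leverage-score sampling. Nearest-neighbor denoising of a finite set gives the product of coherence and log-cardinality. The improvement below comes from cancellation among the errors of different blocks.

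### 4.2. Local generators

**Lemma 4.1.** For every block code, the construction of Section 3 has the following properties.

1. $M\le C\chi^2(RL+\kappa L^3)$.
2. The family $\pi^0$ lies in $\mathcal Q$. With probability at least $1-\epsilon/2$, so does the family of point masses at the $q_c$.
3. For every $\pi\in\mathcal Q$, $\ \mathbb P_{u\sim\pi}(u\notin\mathcal T_q)\le8e^{-\Lambda/2}$.

**Theorem 4.2.** Let $q$ be a block code. Let $H$ be the $\mu$-sampling matrix for (5), independent of $q$, with
$$m\ge C\chi^2\big(RL^3+\kappa L^5\big).$$
With probability at least $1-\epsilon$, $q$ lies in $\mathcal T_q$ and $H$ satisfies $\mathrm{RIP}(\mathcal T_q,q,1/20,\delta)$. On the same event, for every data vector $g$, Algorithm 1 returns $\hat f$ with
$$\|\hat f-q\|\le4\|g-Hq\|+\delta .$$

The locations of the changes need not be known. A block that differs from the prior image with probability $p$ contributes at most $p\log(e|\mathcal C_c|/p)$ to $R$.

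The main guarantee follows.

**Theorem 4.3.** In the setting of Section 2.3, let $G$ be locally Lipschitz, with $K\le n$ and $0<\delta\le a<\infty$. Put $L_1=\log(na/(\delta\epsilon))$ and $k=\max_c|\mathcal N_c|$. There is a block code with $|\mathcal C_c|\le e^{CkL_1}$ for which the following holds. If
$$m\ge C\chi^2\big(\chi KL_1^4+\kappa L_1^5\big),$$
then, with probability at least $1-4\epsilon$ over $z$ and the mask, Algorithm 1 satisfies
$$\|\hat f-\tilde f\|\le4\|e\|+2\delta+\frac{6\beta}{\sqrt\epsilon}\qquad\text{for every }e .$$

For cells, the requirement is $m=\tilde O(K+r^2)$. For example, take one latent variable per cell and $r=n^{1/4}$. Every pixel may then differ from the prior image, and $K\Gamma\ge n/2$ for every generator of full rank. Theorem 4.3 uses $\tilde O(\sqrt n)$ samples.

### 4.3. Global styles

Kelkar and Anastasio hold the noise inputs fixed and vary global styles. To model this case, let $N$ be a multiple of $3r$, and use periodic boundary conditions. Attach iid noise inputs $\eta_c$ to the cells, and assume that they are known from the prior image. Suppose that cell $c$ of $G(w,\eta)$ equals
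$$\Phi\big(w,(\eta_{c+j})_{j\in\{-1,0,1\}^2}\big)\in\mathbb C^{r\times r},$$
where $\Phi$ is any measurable function with $\|\Phi\|\le b$.

**Theorem 4.4.** Let $w$ range over a set $\mathcal W$ with $\log|\mathcal W|\le R$, and define $L$ by (4). There are weights $\mu$, independent of $\Phi$ and $\eta$, and sets $\mathcal T_\eta\subset G(\mathcal W,\eta)$ with the following property. If
$$m\ge Cr^2(R+L)L^3,$$
then for each $w\in\mathcal W$, with probability at least $1-\epsilon$ over $\eta$ and the mask, $f_0=G(w,\eta)$ lies in $\mathcal T_\eta$ and $H$ satisfies $\mathrm{RIP}(\mathcal T_\eta,f_0,1/2,\delta)$. Least squares over $\mathcal T_\eta$ then obeys (2).

If $\Phi$ is Lipschitz in $w$ on a ball in $\mathbb R^P$, a net gives $R=\tilde O(P)$, and the discretization error enters (2) as noise. Hence $\tilde O(Pr^2)$ samples suffice.

### 4.4. Lower bounds

By the first identity in (1) and Markov's inequality, the estimators above tolerate any perturbation $h$ of the object that is independent of the mask. At a fixed confidence level, the additional error is $O(\|h\|)$. The lower bound applies to every estimator with this stability.

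**Theorem 4.5.** Let $r$ divide $N$. Let $\psi_1,\dots,\psi_d$ be real orthogonal images that are constant on cells and have norms in $[1,2]$. Let
$$\tilde f(x)=e^{2\pi i\,\theta\cdot x/r}\sum_{j=1}^d\alpha_j\psi_j(x),$$
where $\theta$ is uniform on $\{0,\dots,r-1\}^2$ and $\alpha\sim\mathcal N(0,I_d/d)$ is independent of $\theta$. Let $m$ frequencies be chosen independently of $(\theta,\alpha)$, and let $A\ge1$. Suppose that, for every perturbation $h=h(\theta,\alpha)$, an estimator given exact samples of $\tilde f+h$ achieves $\|\hat f-\tilde f\|\le A\|h\|+0.1$ with probability at least $0.85$. Then
$$m\ge\frac{d\,r^2}{CA^4}.$$

Outside an event of arbitrarily small probability, $\theta$ can be selected by a Lipschitz function of one Gaussian variable, and $\alpha$ can be taken bounded. The theorem therefore has three consequences.

- **Local variables.** A single active cell, with $d=1$, forces $m=\Omega(r^2)$. The case $r=1$, $d=K$, which is local for every cell size, forces $m=\Omega(K)$. Both terms in Theorem 4.3 are thus needed.
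- **One global style.** Take $K\le n/r^2$ active cells with one local amplitude each, and let $\theta$ be a global style. Then $m=\Omega(Kr^2)$. If the prior image fixes $\theta$, then $\tilde O(K+r^2)$ samples suffice. Gaussian measurements need $\tilde O(K)$ in either case.
- **Several global styles.** Let each $\eta_c$ be uniform on $\{1,\dots,d\}$, and let $\psi_j$ be a fixed multiple of the indicator of the cells with $\eta_c=j$. The norm condition holds with high probability when $n/r^2\ge Cd\log(2d)$. With $P=d+1$ styles, $m=\Omega(Pr^2)$, which matches Theorem 4.4.

## 5. Discussion and Conclusion

For local generators with independent latent variables, Fourier samples attain the Gaussian measurement count up to logarithmic factors and an additive cell area. No global minimization is needed, and the average Jacobian norm is the only quantitative regularity used.

The restriction to typical objects is essential. A generator that gives each cell its own frequency is local, yet its range contains the second example in Section 4.4. A guarantee for its entire range would therefore require $\Omega(Kr^2)$ samples. Conditions (P1)–(P2) exclude such aligned configurations.

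The results have several limitations. The logarithmic factors are large, and no numerical performance is claimed. Algorithm 1 is exponential in the number of variables reaching one block, and its coefficients are assumed to be tabulated. Theorem 4.4 comes without an efficient algorithm. For a StyleGAN2 whose relevant receptive field covers the image, Theorems 4.3 and 4.4 give no saving, and Theorem 4.5 shows that none is possible for all generators when $r=N$. In that case Theorem 4.1 still applies if (3) is verified for the trained model. Whether adaptive sampling can reduce $Pr^2$ to $P+r^2$ is left open.

## Appendix A. Theoretical Analysis

### A.1. Proof of Theorem 4.1

**Lemma A.1.** Let $\mathcal T$ be $\mu$-denoisable at level $\sigma$. Suppose that $f_1,\dots,f_J\in\mathcal T$ lie within Euclidean distance $\rho$ of $f_0$, and that $\|f_i-f_j\|_\mu>2\sigma$ for $i\ne j$. Then $J\le\frac{16}9e^{2\rho^2/\sigma^2}$.

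*Proof.* Let $\mathbb P_j$ be the law of $f_j+\sigma\xi$. The sets $S_j=\{y:\|D_\sigma(y)-f_j\|_\mu\le\sigma\}$ are disjoint. By Cauchy–Schwarz,
$$\frac9{16}\le\mathbb P_j(S_j)^2\le\mathbb P_0(S_j)\int\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2d\mathbb P_0=\mathbb P_0(S_j)\,e^{2\|f_j-f_0\|^2/\sigma^2}.$$
Summing over $j$ proves the claim. ∎

The moment form of Dudley's inequality will be used (Vershynin, 2018, Section 8.1). Let $(W_v)$ be a centered process on a finite set $\mathcal V$, with subgaussian increments in a metric $d$ and with $W_{v_0}=0$ for some $v_0$. Write $\mathsf N(\mathcal V,t)$ for its covering numbers. For $p\ge1$,
$$\Big\|\max_v|W_v|\Big\|_{L^p}\le C\Big(\int_0^\infty\sqrt{\log\mathsf N(\mathcal V,t)}\,dt+\sqrt p\,\operatorname{diam}\mathcal V\Big). \tag{6}$$

*Step 1: a net.* Fix $\rho\in[\delta,2\Delta]$, and let $\mathcal B=\{f\in\mathcal T:\|f-f_0\|\le\rho\}$. For a power of two $\sigma\in[5\rho,10\rho)$, Lemma A.1 gives $J<2$. Hence $\mathcal B$ has diameter at most $20\rho$ in $\|\cdot\|_\mu$.

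Let $\sigma_*$ be the largest power of two not exceeding $\tau\rho/(400\sqrt M)$. Let $\mathcal B_*$ be a maximal subset of $\mathcal B$ whose mutual $\|\cdot\|_\mu$-distances exceed $2\sigma_*$, and put $\mathcal V=\mathcal B_*-\mathcal B_*$. By Lemma A.1, these sets are finite, and in the norm $\|\cdot\|_\mu$,
$$\log\mathsf N(\mathcal V,t)\le\frac{C\rho^2}{\max(t,\sigma_*)^2},\qquad \operatorname{diam}\mathcal V\le40\rho .$$
The entropy integral of $\mathcal V$ is therefore at most $C\rho\log(2M/\tau)$.

*Step 2: chaining.* Let $Z=\max_{v\in\mathcal V}\big|\|Hv\|^2-\|v\|^2\big|$. With independent random signs $\varepsilon_i$, put $W_v=\sum_i\varepsilon_i|(Hv)_i|^2$. Symmetrization gives $\|Z\|_{L^p}\le2\|\max_v|W_v|\|_{L^p}$. By (1), for $v,v'\in\mathcal V$,
$$\Big(\sum_i\big(|(Hv)_i|^2-|(Hv')_i|^2\big)^2\Big)^{1/2}\le2\sqrt{\frac Mm}\,\|v-v'\|_\mu\sqrt{4\rho^2+Z}.$$
Apply (6) conditionally on $H$, and then take the $L^p$ norm over $H$. This gives
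$$\|Z\|_{L^p}\le\gamma\rho\sqrt{4\rho^2+\|Z\|_{L^p}},\qquad \gamma=C\sqrt{\frac Mm}\Big(\log\frac{2M}\tau+\sqrt p\Big).$$
For $\gamma\le1$, it follows that $\|Z\|_{L^p}\le3\gamma\rho^2$. Take $p=1+\log(\epsilon^{-1}\log_2(4\Delta/\delta))$. By the assumption on $m$ and Markov's inequality, $Z\le\tau\rho^2/8$ with probability at least $1-e^{-p}$.

*Step 3: the remainder.* Each difference of two points of $\mathcal B$ has the form $v+h$, with $v\in\mathcal V$ and $\|h\|_\mu\le4\sigma_*$. By (1), both $\|h\|$ and $\|Hh\|$ are at most $\tau\rho/100$. On the event of Step 2, $\|v\|\le2\rho$ and $\|Hv\|\le3\rho$. Therefore
$$\big|\|H(v+h)\|^2-\|v+h\|^2\big|\le\frac{\tau\rho^2}8+12\rho\cdot\frac{\tau\rho}{100}\le\frac{\tau\rho^2}4 .$$

Take a union bound over $\rho=2^j\delta$ for $0\le j\le\lceil\log_2(\Delta/\delta)\rceil$. Given $f,f'\in\mathcal T$, use the smallest such radius that is at least $\max(\|f-f_0\|,\|f'-f_0\|,\delta)$. It is at most twice this maximum, which proves the theorem. ∎

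**Convention on constants.** Once $C_0$ is large enough, each of the finitely many fixed polynomials in $n$, $R$, $b/\delta$, $1/\epsilon$ and $\Lambda$ that occur below is at most $e^{\Lambda/4}$. In both applications of Theorem 4.1, $M$ and $\Delta/\delta$ are bounded by such polynomials and $\tau$ is constant. Thus $\Sigma$ contains all the required noise levels, and $m\ge CML^2$ suffices.

### A.2. Proof of Lemma 4.1

*Part 1.* Let $\mathrm{mmse}_c(t)$ be the minimum mean-square error of estimating $q_c$ from $\sqrt t\,q_c+\Pi_c\xi$. It is nonincreasing in $t$, and it equals the derivative of the mutual information of this complex channel (Guo et al., 2005). Hence $\int_0^\infty\mathrm{mmse}_c\le\mathrm{Ent}(q_c)$. With $t=\sigma^{-2}$, Parseval's identity gives
$$\sum_\omega\mathbb E|X_{c,\sigma,\omega}(q_c,\xi)|^2=t\,\mathrm{mmse}_c(t)\le\frac43\int_{t/4}^t\mathrm{mmse}_c .$$
These intervals do not overlap as $\sigma$ ranges over $\Sigma$. Thus $\sum_\omega\nu(\omega)\le\frac43R$, and the bound on $M$ follows from (5).

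*Part 2, condition (P2).* Write $X_c=X_{c,\sigma,\omega}(q_c,\xi)$, $y=q_c+\sigma\Pi_c\xi$ and $W=\langle\Pi_c\xi,\varphi_\omega\rangle$. Then $X_c=\mathbb E[W\mid y]-W$, and $W$ is complex Gaussian with variance at most $\kappa(\omega)$. By convexity and Jensen's inequality,
$$\mathbb E\exp\frac{|X_c|^2}{8\kappa(\omega)}\le\mathbb E\exp\frac{|W|^2}{2\kappa(\omega)}\le2 .$$
Since $s(\omega)^2\ge8\Lambda\kappa(\omega)$, this gives $\mathbb P(|X_c|>s(\omega))\le2e^{-\Lambda}$. Consequently
$$\sum_c\mathbb Eo_c(q_c)\le8\Lambda n^2e^{-\Lambda}.$$
So $\pi^0$ satisfies (P2). By Markov's inequality, the point masses violate it with probability at most $8\Lambda n^2e^{-\Lambda/2}$.

*Part 2, condition (P1).* Fix $\sigma,\omega,\zeta$. Put $Y_c=\mathrm{Re}(\zeta X_c)/s(\omega)$ and $\phi_c=\phi_{c,\sigma,\omega,\zeta}(q_c)$. Then $\mathbb EY_c=0$ and $\sum_c\mathbb EY_c^2\le\Lambda$.

For real $y$, $|[y]-y|\le y^2$. For $|y|\le1$, $e^y\le1+y+y^2$ and $|e^y-1|\le2|y|$. These inequalities give
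$$\mathbb E\phi_c\le2\,\mathbb EY_c^2,\qquad \mathbb E\phi_c^2\le4\,\mathbb EY_c^2,\qquad |\phi_c|\le2 .$$
The first bound shows that $\pi^0$ satisfies (P1). Together, the three bounds give $\mathbb Ee^{\phi_c/2}\le\exp(2\mathbb EY_c^2)$.

By (AS2), the sum of the $\phi_c$ over one color class therefore exceeds $6\Lambda$ with probability at most $e^{2\Lambda-3\Lambda}=e^{-\Lambda}$. A union bound shows that the point masses violate (P1) with probability at most $16\chi\Lambda ne^{-\Lambda}$. The two failure probabilities sum to at most $\epsilon/2$.

*Part 3.* Let $u\sim\pi$ with $\pi\in\mathcal Q$, and define $X_c$ and $Y_c$ with $u_c$ in place of $q_c$. The pairs $(u_c,\Pi_c\xi)$ are independent over all blocks. By (P1),
$$\mathbb E\exp\sum_c[Y_c]=\prod_c\big(1+\mathbb E_{\pi_c}\phi_{c,\sigma,\omega,\zeta}\big)\le e^{6\chi\Lambda}.$$
Hence $\sum_c[Y_c]>7\chi\Lambda$ with probability at most $e^{-\Lambda}$. By (P2), the probability that any clipping occurs, for any $c,\sigma,\omega,\zeta$, is at most $e^{-\Lambda/2}$.

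Outside an event of probability $16\Lambda ne^{-\Lambda}+e^{-\Lambda/2}\le2e^{-\Lambda/2}$, the four choices of $\zeta$ thus give
$$\Big|\sum_cX_{c,\sigma,\omega}(u_c,\xi)\Big|\le7\sqrt2\,\chi\Lambda s(\omega)\le\sqrt{\mu(\omega)}\qquad\text{for all }\sigma,\omega .$$
This says that $\|D_\sigma(u+\sigma\xi)-u\|_\mu\le\sigma$ for all $\sigma\in\Sigma$. Given any $u\notin\mathcal T_q$, that statement fails with probability greater than $1/4$. Therefore $\mathbb P(u\notin\mathcal T_q)\le8e^{-\Lambda/2}$. ∎

### A.3. Proof of Theorem 4.2

Condition on a value of $q$ whose point masses lie in $\mathcal Q$. Since $8e^{-\Lambda/2}<1$, part 3 of Lemma 4.1 gives $q\in\mathcal T_q$. The set of all sums of codewords has diameter at most $\Delta=b\sqrt n$. Theorem 4.1, with $\tau=1/20$, now gives $\mathrm{RIP}(\mathcal T_q,q,\tau,\delta)$ with probability at least $1-\epsilon/2$. Assume that this event occurs.

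Let $e'=g-Hq$, $B=I-H^*H$ and $E_t=\mathbb E_{u\sim\pi^t}\|u-q\|^2$. Draw $u\sim\pi^t$ and $u'\sim\pi^{t+1}$ independently. The point masses at $q$ are feasible in the linear program, so $\mathbb E\|u'-y\|^2\le\|q-y\|^2$. Since $y-q=B(f^t-q)+H^*e'$, expanding the square gives
$$\begin{aligned}E_{t+1}&\le2\,\mathbb E\,\mathrm{Re}\langle u'-q,y-q\rangle\\&\le\mathbb E\Big[2\,\mathrm{Re}\langle u'-q,B(u-q)\rangle+\tfrac14\|H(u'-q)\|^2\Big]+4\|e'\|^2 .\end{aligned} \tag{7}$$

Suppose first that $u,u'\in\mathcal T_q$. Apply the restricted isometry to the pairs $(u,q)$, $(u',q)$ and $(u,u')$. By polarization, the bracket in (7) is at most
$$3\tau\big(\|u-q\|^2+\|u'-q\|^2+\delta^2\big)+\tfrac14\big((1+\tau)\|u'-q\|^2+\tau\delta^2\big).$$

The remaining case has probability at most $16e^{-\Lambda/2}$. Since $\mu(\omega)\ge1/n$, both $\|H\|^2$ and $\|B\|$ are at most $Mn$. This case therefore contributes at most $Ce^{-\Lambda/2}Mn\Delta^2\le0.03\,\delta^2$ to (7).

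Substituting $\tau=1/20$ and rearranging yields
$$E_{t+1}\le0.26\,E_t+7\|e'\|^2+0.35\,\delta^2 .$$
As $E_0\le nb^2$, the choice of $T$ gives $E_T\le10\|e'\|^2+\delta^2$. Finally, $\|f^T-q\|\le\sqrt{E_T}$ by Jensen's inequality. ∎

### A.4. Proof of Theorem 4.3

Put $h=\delta\sqrt\epsilon/(6a)$ and $j_i=\lfloor z_i/h\rfloor$. Define
$$\bar q_c=\mathbb E\big[\Pi_cG(z)\mid j_i,\ i\in\mathcal N_c\big],\qquad \bar q=\sum_c\bar q_c .$$

A log-concave density on an interval of length $h$ satisfies $\mathrm{Var}\,F\le(h/\pi)^2\,\mathbb E|F'|^2$ (Ferone et al., 2012). The standard Gaussian satisfies the same inequality with constant 1. Given the indices $j_i$ for $i\in\mathcal N_c$, the law of $z$ is a product of such measures. Tensorizing the inequality and summing over $c$ gives
$$\mathbb E\|\tilde f-\bar q\|^2\le h^2a^2+\beta^2 . \tag{8}$$
Similarly, $\mathbb E\|\bar q-\mathbb E\tilde f\|^2\le\mathbb E\|\tilde f-\mathbb E\tilde f\|^2\le a^2$.

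Set $q_c=\bar q_c$ if both of the following conditions hold:

- $|j_i|\le1+h^{-1}\sqrt{2\log(2K/\epsilon)}$ for all $i\in\mathcal N_c$;
- $\|\bar q_c-\Pi_c\mathbb E\tilde f\|\le a/\sqrt\epsilon$.

Otherwise set $q_c=\Pi_c\mathbb E\tilde f$. By the Gaussian tail bound and Markov's inequality, $q=\bar q$ with probability at least $1-2\epsilon$.

Each $q_c$ is a function of $(j_i)_{i\in\mathcal N_c}$. Hence $q$ is a block code, with $b=2a/\sqrt\epsilon$ and $|\mathcal C_c|\le e^{CkL_1}$. Each coordinate belongs to at most $\chi$ of the sets $\mathcal N_c$, so
$$R\le\chi K\,\mathrm{Ent}(j_1)\le\chi K\big(\log(1/h)+C\big)\le C\chi KL_1 .$$
Thus $L\le CL_1$, and Theorem 4.2 applies. When its conclusion holds and $q=\bar q$,
$$\|\hat f-\tilde f\|\le\|\tilde f-\bar q\|+4\|H(\tilde f-\bar q)\|+4\|e\|+\delta .$$

By (1), (8) and Markov's inequality, with probability at least $1-\epsilon$,
$$\|\tilde f-\bar q\|^2+\|H(\tilde f-\bar q)\|^2\le2(h^2a^2+\beta^2)/\epsilon .$$
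By Cauchy–Schwarz, the first two terms of the error bound then sum to at most $6(ha+\beta)/\sqrt\epsilon=\delta+6\beta/\sqrt\epsilon$. The total failure probability is at most $4\epsilon$. ∎

### A.5. Proof of Theorem 4.4

**Lemma A.2.** Let $(U_c)$ be finitely many exchangeable complex random variables. Let $(\lambda_c)$ be constants with $|\lambda_c|\le1$ and $\sum_c\lambda_c=0$. With probability at least $1-16e^{-\Lambda}$,
$$\Big|\sum_c\lambda_cU_c\Big|^2\le C\Lambda\sum_c|U_c|^2 .$$

*Proof.* By exchangeability, one may fix $U$ and permute the $\lambda_c$ uniformly at random. Split $\lambda$ into its real and imaginary parts. Split $U$ into the positive and negative parts of its real and imaginary parts. This gives eight real sums with nonnegative weights.

The entries of a randomly permuted real vector are negatively associated (Joag-Dev and Proschan, 1983). Hence the moment generating function of each sum is at most the product of those of its terms. By Hoeffding's lemma, each sum exceeds $\sqrt{2\Lambda}\,\|U\|$ in absolute value with probability at most $2e^{-\Lambda}$. ∎

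Let $\ell=N/r$. Let $\Omega_0$ be the set of the $9r^2$ frequencies whose two coordinates are multiples of $\ell/3$. Given $\eta$, define a denoiser in two steps.

1. On each color class separately, fit $w'\in\mathcal W$ to the input $y$ by least squares, breaking ties by a fixed order on $\mathcal W$. Output the cells of $G(w',\eta)$ in that class.
2. Replace the Fourier coefficients of the result on $\Omega_0$ by those of $y$.

Take $y=G(w,\eta)+\sigma\xi$, and fix a color class. Let $d_c\in\mathbb C^{r\times r}$ be the error in cell $c$ after the first step. A competitor at distance $t$ on this class fits at least as well as $w$ with probability at most $e^{-t^2/(4\sigma^2)}$. A union bound over $\mathcal W$ gives
$$\sum_c\|d_c\|^2\le4\sigma^2(R+\Lambda)$$
with probability at least $1-e^{-\Lambda}$.

The cells of the class use disjoint sets of noise inputs, and the fit treats these cells symmetrically. The errors $d_c$ are therefore exchangeable under the joint law of $(\eta,\xi)$.

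Their contribution at frequency $\omega$ is $\sum_c\lambda_cU_c$, where $\lambda_c=e^{-2\pi i\,c\cdot\omega/\ell}$. Here $U_c$ is a linear functional of $d_c$, the same for every $c$, and $|U_c|^2\le r^2\|d_c\|^2/n$. For $\omega\notin\Omega_0$, the $\lambda_c$ sum to zero over the class.

Apply Lemma A.2 and add the nine classes. Except with probability $Ce^{-\Lambda}$, the squared error at a frequency outside $\Omega_0$ is at most $C\sigma^2\Lambda(R+\Lambda)r^2/n$. At a frequency in $\Omega_0$, it is at most $\sigma^2\Lambda$ except with probability $e^{-\Lambda}$. Accordingly, set
$$\mu(\omega)=\begin{cases}\Lambda,&\omega\in\Omega_0,\\ C\Lambda(R+\Lambda)r^2/n,&\omega\notin\Omega_0.\end{cases}$$
Then $M\le Cr^2L(R+L)$.

Let $\mathcal T_\eta$ consist of the images in $G(\mathcal W,\eta)$ that satisfy (3) for all $\sigma\in\Sigma$. A union bound over $\sigma$ and $\omega$, followed by Markov's inequality in $\eta$, gives
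$$\mathbb P_\eta\big(G(w,\eta)\notin\mathcal T_\eta\big)\le C\Lambda ne^{-\Lambda}\le\epsilon/2 .$$
The result follows from Theorem 4.1, applied conditionally on $\eta$ with $\Delta=2b\sqrt n$ and failure probability $\epsilon/2$. ∎

### A.6. Proof of Theorem 4.5

Let $\ell=N/r$ and $T=\lceil8000A^2\rceil$. Let $S_\theta$ be the set of frequencies within cyclic distance $T\ell$ of $\ell\theta$ in both coordinates.

The Fourier transform of an image that is constant on cells is an $\ell$-periodic function multiplied by $\lambda(\omega_1)\lambda(\omega_2)$, where
$$\lambda(j)=\frac1r\sum_{x=0}^{r-1}e^{-2\pi ijx/N}.$$
On each residue class modulo $\ell$, the values $|\lambda(j)|^2$ sum to 1. Also $|\lambda(j)|\le\ell/(2|j|)$ for $0<|j|\le N/2$, so the terms with $|j|>T\ell$ contribute at most $1/T$. Hence at most a fraction $2/T$ of the energy of $\tilde f$ lies outside $S_\theta$.

Let $h$ cancel that part of $\tilde f$. Then $\mathbb E\|h\|^2\le8/T$, so $A\|h\|\le0.1$ with probability at least $0.9$.

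Each frequency lies in at most $(2T+1)^2$ of the sets $S_\theta$. Suppose that
$$m<\frac{dr^2}{8(2T+1)^2}.$$
With probability greater than $1/2$, fewer than $d/4$ sampled frequencies then lie in $S_\theta$. All other samples of $\tilde f+h$ vanish.

On this event, even when $\theta$ is revealed, the data impose fewer than $d/2$ real linear constraints on $\alpha$. Its posterior is Gaussian with variance $1/d$ in each of $j>d/2$ orthogonal directions. The median of a chi-squared variable with $j$ degrees of freedom exceeds $0.45j$. By Anderson's inequality, every estimate of $\alpha$ therefore has error at least $0.4$ with conditional probability at least $1/2$. The same holds for every estimate of $\tilde f$, because the $\psi_j$ are orthogonal with norms at least 1.

The required error bound thus fails with probability greater than $1/4-1/10=0.15$, which is a contradiction. ∎
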